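# Minimax Rates for Average Slopes in Heterogeneous Panel Models with Fixed $T$ and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many moments the errors and factor loadings must have for the average slope to be $\sqrt N$-estimable in a correlated random coefficient panel with two-way and interactive effects, $K$ regressors and fixed $T$. We assume i.i.d. units, slopes with finite variance, regressors with a smooth and decaying density, and errors and loadings that are independent of the slopes and the demeaned regressors. When $T\ge K+3$, no moment is needed: a single estimator is $\sqrt N$-consistent for every error distribution. When $T=K+2$ and the errors have a bounded moment of order $a$, the minimax rate is $N^{-1/(3-a)}$ for $0\le a<1$ and $(\log N/N)^{1/2}$ for $a\ge1$. Two further lower bounds hold for every $T\ge K+2$. Any estimator that shares the equivariance of the two-way mean group estimator is inconsistent under an error law with Cauchy-type tails. If the idiosyncratic errors are only mean independent and the number of factors is unrestricted, no moment bound of order below two on the loadings permits uniform $\sqrt N$-estimation.

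## 1 Introduction

Data on firms, households and countries often show both heterogeneous responses and occasional very large shocks. The usual remedy for heterogeneity is to average unit-level estimates, as in Pesaran and Smith (1995). The usual remedy for large shocks is to downweight extreme observations. The two remedies conflict when the slopes are correlated with the regressors, because downweighting changes the population over which the slopes are averaged. In this paper we determine when the conflict can be resolved in a short panel.

We work with the model of Lu and Su (2025),
$$y_{it}=\beta_i'x_{it}+\alpha_{i\cdot}+\alpha_{\cdot t}+\lambda_i'f_t+u_{it},\qquad i\in[N],\ t\in[T].\tag{1.1}$$
Here $x_{it}$ is $K\times1$, $T>K+1$ is fixed, and $\beta_i$ may depend on the regressors in any way. The parameter of interest is $\beta^0=E(\beta_i)$. Lu and Su treat $\lambda_i'f_t+u_{it}$ as a composite error and estimate $\beta^0$ by a two-way mean group (TW-MG) estimator. Their limit theorem assumes more than four conditional moments of $\lambda_i$ and $u_{it}$, and their jackknife theorem assumes more than six. We study how far such conditions can be relaxed if the $\sqrt N$ rate is to be kept.

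The answer depends on $m=T-K-1$, the residual degrees of freedom of one unit. Suppose that the composite error is independent of the regressors. An error of size $L$ leaves a residual of order one only if it nearly lies in the span of the unit's regressors. For continuously distributed regressors this has probability of order $L^{-m}$. Undetected errors of size $L$ therefore contribute about $L^{2-m}$ to the variance, and each residual degree of freedom does the work of one moment.

We make three contributions. The first two assume i.i.d. units, finite-variance slopes, a smooth and decaying regressor density, and a composite error that is independent of the slopes and the demeaned regressors.

First, for $T\ge K+3$ we construct an estimator that is $\sqrt N$-consistent with no moment condition on the errors or loadings. The error law is unknown and may be skewed, discrete and serially dependent. The number of factors is arbitrary, and $E(\beta_i\mid x_{i1},\dots,x_{iT})$ need not be smooth.

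Second, we show that the threshold $K+3$ is sharp, and we find the minimax rate at $T=K+2$ up to constants. Without moment conditions it is $N^{-1/3}$. The lower bound holds for every full-rank regressor distribution and needs only one factor and normal idiosyncratic errors.

Third, we show that both a new estimator and a stronger exogeneity condition are needed. No estimator with the equivariance of TW-MG is consistent for all error laws. If the idiosyncratic errors are only mean independent, as in Lu and Su, and there may be $T-1$ factors, then a moment bound of order below two on the loadings does not suffice for any $T$.

Our paper adds to the literature on correlated random coefficients in short panels; see Chamberlain (1992), Arellano and Bonhomme (2012) and Graham and Powell (2012). Lee and Sul (2022), Pesaran and Yang (2026) and Chen, Jin and Ren (2026) trim or shrink units according to their regressors. This addresses ill-conditioned designs, and the last two papers assume more than two error moments. The closest work is Botosaru and Powell (2026a), who use the same independence restriction. They identify the characteristic function of the errors from directions that annihilate the regressors, and we borrow this idea. Their target is the density of $\beta_i$, and they leave the large-sample theory open. Botosaru and Powell (2026b) study moments of the coefficients.

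With a common slope, it is known that error moments can be dispensed with. See Tsakonas et al. (2014) and d'Orsi, Novikov and Steurer (2021) for errors that are independent of the design, and Khan and Tamer (2026) for short panels. In that case reweighting the units does not change the estimand. We know of no earlier $\sqrt N$ result for $\beta^0$ with fixed $T$, arbitrarily correlated slopes and errors of infinite variance. Our construction adapts three known tools: the series proof of Wiener's lemma, random features (Rahimi and Recht, 2008) and balancing weights (Hirshberg and Wager, 2021).

Section 2 describes the estimator, and Section 3 gives its rate. Section 4 presents the lower bounds, and Section 5 concludes. Appendix A proves the theorems, and Appendix B proves the technical lemmas.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $b\in\mathbb C^n$, $\|b\|_n^2=n^{-1}\sum_k|b_k|^2$. For $X$ of full column rank, $\mathbb P_X$ is the projection on its column space and $\mathbb M_X=\mathbb I-\mathbb P_X$. The positive semidefinite order is $\preceq$, and $\mathsf H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. The positive constants $C$ and $\underline c$ do not depend on $N$ and may change between lines.

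## 2 Model and Estimation Procedure

### 2.1 Model

We condition on the factors and time effects throughout. Let $d=T-1$ and $m=d-K\ge1$. Let $\Pi$ be a $T\times d$ matrix with orthonormal columns that are orthogonal to the vector of ones. Stacking (1.1) over $t$ and multiplying by $\Pi'$ gives
$$Y_i=X_i\beta_i+\varepsilon_i,\tag{2.1}$$
where $X_i$ is $d\times K$ and $\varepsilon_i=\Pi'(\alpha_{\cdot t}+\lambda_i'f_t+u_{it})_{t\in[T]}$. The time effects are part of $\varepsilon_i$, whose location is therefore unrestricted.

Fix a unit vector $c\in\mathbb R^K$ and let $\theta=c'\beta^0$. Put
$$w_i=w(X_i)=X_i(X_i'X_i)^{-1}c,\qquad \phi(\omega)=Ee^{\mathrm i\omega'\varepsilon_i}.$$
Then $w_i'X_i=c'$, so that $w_i'Y_i=c'\beta_i+w_i'\varepsilon_i$. We drop the index $i$ for a generic unit.

### 2.2 Estimation procedure

Let $n=\lfloor N/8\rfloor$. Take disjoint groups of units $I_1,I_2,I_3,I_4$ of sizes $2n,n,4n,n$, labelled so that $I_2=[n]$. The procedure has one tuning parameter $s>0$, which equals $N^{-1/2}$ when $T\ge K+3$. All auxiliary draws are made independently.

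**Step 1 (scale).** Divide $I_1$ into $n$ pairs. Let $\sigma$ be the smallest positive integer such that at most $n/200$ pairs $(i,i')$ have $\|Y_i-Y_{i'}\|>\sigma$. Put $\tau=1/(10\sigma)$.

**Step 2 (frequencies).** Fix a density on $(1/2,1)$ whose square root is infinitely differentiable with compact support. For $i\in I_2$, draw $\rho_i/\tau$ from this density, and draw $\zeta_i$ uniformly from the unit vectors orthogonal to the columns of $X_i$. Set $\omega_i=\rho_i\zeta_i$. Then
$$X_i'\omega_i=0,\qquad E(e^{\mathrm i\omega_i'y}\mid X_i)=g(\|\mathbb M_{X_i}y\|),\tag{2.2}$$
where $g$ is the Fourier transform of a known smooth, compactly supported radial density on $\mathbb R^m$. Thus $|g|\le1$, and $g$ decreases faster than any power.

**Step 3 (shifts).** Generate $n$ copies $(z_j,W_j)$ of the following pair. Draw $J$ with $P(J=k)=2^{-k-1}$ for $k\ge0$. Draw $\xi\in\mathbb R^d$ with density $p_\xi(\xi)\propto(1+\|\xi\|)^{-d-2}$. Take the outcomes $Y_{(0)},\dots,Y_{(2J)}$ of $2J+1$ unused units in $I_3$, and set
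$$z=\xi-Y_{(0)}+\sum_{l=1}^J\big(Y_{(2l-1)}-Y_{(2l)}\big),\qquad W=4^J\prod_{l=1}^J\mathbf 1\{\|Y_{(2l-1)}-Y_{(2l)}\|>\sigma\}.$$
If $I_3$ is exhausted, stop and report $\hat\theta=0$.

**Step 4 (downweighted slopes).** Define
$$A(X,y)=\frac{e^{\mathrm is\,w(X)'y}-1}{\mathrm is}\,g(\|\mathbb M_Xy\|),\qquad \hat\mu(z)=\frac1n\sum_{i\in I_4}A(X_i,Y_i+z).$$

**Step 5 (balancing).** For $\gamma\in\mathbb C^n$, let $\mu_\gamma(z)=n^{-1}\sum_{i=1}^n\gamma_ie^{\mathrm i\omega_i'z}$. Let $\hat\gamma$ minimize $\hat{\mathcal L}(\gamma)+s\|\gamma\|_n^2$, where
$$\hat{\mathcal L}(\gamma)=\frac1n\sum_{j=1}^nW_j\,|\mu_\gamma(z_j)-\hat\mu(z_j)|.$$

**Step 6 (deconvolution).** For $b\in\mathbb C^n$, let $\phi_b(\omega)=n^{-1}\sum_{j=1}^nb_je^{-\mathrm i\omega'z_j}$. Let $\hat b$ minimize
$$\frac1n\sum_{i=1}^n|\hat\gamma_i|\,\big|e^{\mathrm i\omega_i'Y_i}-\phi_b(\omega_i)\big|^2+s\|b\|_n^2.$$
Put $\operatorname{inv}(v)=\bar v/\max(|v|^2,1/4)$ and $\hat\psi_i=\operatorname{inv}(\phi_{\hat b}(\omega_i))$. The estimator is
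$$\hat\theta=\operatorname{Re}\ \frac1n\sum_{i=1}^n\hat\gamma_i\hat\psi_i\big(2-\hat\psi_ie^{\mathrm i\omega_i'Y_i}\big).\tag{2.3}$$

**Remark 2.1 (Role of each step).** For small $s$, $A(X_i,Y_i)$ is close to the unit's least squares slope times a weight that discounts large residuals. This controls the variance but introduces a selection bias. We show that there is a square-integrable function $h$ with
$$E\hat\mu(z)\approx E[h(\omega)\phi(\omega)e^{\mathrm i\omega'z}],\qquad Eh(\omega)\approx\theta.$$
Removing the bias thus amounts to dividing by $\phi$. The shifts in Step 3 are designed so that $1/\phi(\omega)$ is a weighted average of the functions $e^{\mathrm i\omega'z}$, however heavy the tails are. Weights that reproduce $\hat\mu$ at these shifts therefore satisfy $n^{-1}\sum_i\hat\gamma_i/\phi(\omega_i)\approx\theta$. Step 6 estimates this sum with a first-order correction.

**Remark 2.2 (Computation).** Steps 5 and 6 are strictly convex problems in $n$ complex variables. The procedure does not estimate the factors, their number or any density.

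## 3 Asymptotic Properties of $\hat\theta$

### 3.1 Basic assumptions

Fix $a\ge0$ and $B\ge1$. Let $\mathcal P_a(B)$ be the set of laws that satisfy the following three assumptions.

**Assumption 3.1.** (i) The triples $(X_i,\beta_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $(X_i,\beta_i)$. (ii) $E\|\beta_i\|^2\le B$.

**Assumption 3.2.** $X_i$ has a density $p$ on $\mathbb R^{d\times K}$ such that (i) $p(x)\le B(1+\|x\|)^{-dK-3}$, and (ii) $\sqrt p$ is weakly differentiable with $\int\|\nabla\sqrt p\|^2\le B$.

**Assumption 3.3.** (i) $P(\|\varepsilon_1-\varepsilon_2\|>B)\le10^{-3}$. (ii) If $a>0$, then $E\|\varepsilon_1-\varepsilon_2\|^a\le B$.

Assumption 3.1(i) is stronger than the mean independence in Lu and Su (2025), as it excludes conditional heteroskedasticity. Theorem 4.3 shows that mean independence is not enough. The loadings may still be correlated with the additive individual effects in $x_{it}$, which $\Pi'$ removes.

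Assumption 3.2(ii) says that the regressors have finite Fisher information. It excludes discrete regressors, but it requires neither full support nor a lower bound on $p$. Both parts hold for some $B$ if $X_i$ is the sum of a nondegenerate normal matrix and an independent matrix with $dK+3$ moments. Hence DGPs 1–3 of Lu and Su satisfy our assumptions conditionally on the factors. Their heteroskedastic DGP 4 does not.

Assumption 3.3(i) only fixes a scale, and every error distribution satisfies it for some $B$. So $\mathcal P_0(B)$ imposes no moment condition on the errors or loadings.

### 3.2 Rate of convergence

Define
$$r_N=\begin{cases}N^{-1/2}&\text{if }T\ge K+3,\\ N^{-1/(3-a)}&\text{if }T=K+2\text{ and }0\le a<1,\\ (\log N/N)^{1/2}&\text{if }T=K+2\text{ and }a\ge1.\end{cases}$$

**Theorem 3.1.** *Let $T\ge K+2$, $a\ge0$ and $B\ge1$, and compute $\hat\theta$ with $s=r_N$. Then*
$$\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P_a(B)}P\big(|\hat\theta-\theta|>Mr_N\big)=0.$$

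When $T\ge K+3$, the estimator depends on neither $a$ nor $B$. Under Assumptions 3.1 and 3.2 it is therefore $\sqrt N$-consistent for every error distribution. For comparison, Assumption 3.2(i) of Lu and Su requires $N^{-1}\sum_i\|(X_i'X_i)^{-1}\|^2=O_p(1)$. With i.i.d. normal regressors this needs $T\ge K+5$, because the diagonal entries of $(X_i'X_i)^{-1}$ are scaled inverse $\chi^2_{T-K}$ variables.

**Remark 3.1 (Scope).** Theorem 3.1 concerns rates. We do not derive a limit distribution, and the numerical constants in Section 2.2 were chosen to simplify the proof.

## 4 Lower Bounds

In this section a *design* is a law of $X_i$ under which $X_i$ has rank $K$ almost surely. In each construction, the time averages of $x_{it}$ and $y_{it}$ can be set to zero through the individual effects, so passing from (1.1) to (2.1) loses no information.

### 4.1 The number of periods

**Theorem 4.1.** *Let $T=K+2$. There is $B_0=B_0(T,a)$ such that the following statements hold for $B\ge B_0$.*

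*(i) Fix a design, $a\in[0,1)$ and $q\ge2$. For each $N$ there are two laws $P_0,P_1$ with this design that satisfy Assumptions 3.1 and 3.3 and $E\|\beta_i\|^q\le1$, such that every estimator $\tilde\theta$ obeys*
$$\max_{k=0,1}P_k\Big(|\tilde\theta-\theta(P_k)|\ge\underline c\,N^{-(q-1)/(2q-1-a)}\Big)\ge\frac14.$$
*The two laws have the same error distribution, generated by one factor, symmetric loadings and i.i.d. standard normal $u_{it}$.*

*(ii) If $a\ge1$, the same inequality holds for large $N$ with the rate $(\log N/N)^{1/2}$, for two laws in $\mathcal P_a(B)$ with standard normal regressors and errors.*

Part (ii) is the familiar effect of nearly collinear units, and we include it for completeness. Part (i) has a different source. It applies even if $X_i'X_i$ is bounded away from singularity and the factor and error law are known. Its exponent is below $1/2$ for every finite $q$, so further moments of the slopes do not restore the $\sqrt N$ rate. The two laws depend on $N$, and the statement concerns uniform rates.

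Take $q=2$ and a standard normal design in part (i). For $T\ge K+3$, the normal model with a common slope gives the usual lower bound $N^{-1/2}$. Together with Theorem 3.1, this yields the following result.

**Corollary 4.1.** *For every $T\ge K+2$, every $a\ge0$ and all sufficiently large $B$, the minimax rate in probability for $\theta$ over $\mathcal P_a(B)$ is $r_N$.*

### 4.2 Mean group estimators

Call $\tilde\theta$ *equivariant* if replacing each $Y_i$ by $Y_i+X_ib_i$ adds $N^{-1}\sum_ic'b_i$ to it, for all $b_1,\dots,b_N\in\mathbb R^K$. The TW-MG estimator is equivariant. So is any average of regression-equivariant unit-level estimates, including robust ones.

**Theorem 4.2.** *Fix $T\ge K+2$, a design, a conditional law of $\beta_i$ with $E\|\beta_i\|<\infty$, and $\kappa\in(0,2)$. Under Assumption 3.1(i), let $\varepsilon_i=\varsigma_iG_i$, where $G_i\sim N(0,\mathbb I_d)$ is independent of $\varsigma_i$ and $P(\varsigma_i>v)=v^{-\kappa}$ for $v\ge1$. Then every equivariant estimator satisfies*
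$$P\big(|\tilde\theta-\theta|\ge\underline c\,N^{1/\kappa-1}\big)\ge1/5.$$

For $\kappa\le1$, every equivariant estimator is thus inconsistent. Under the same error law, $\hat\theta$ is $\sqrt N$-consistent whenever $T\ge K+3$ and Assumptions 3.1 and 3.2 hold.

### 4.3 Mean independent errors

The last result keeps the loadings fully independent. It lets the idiosyncratic errors be merely mean independent, with as many moments as we like.

**Theorem 4.3.** *Fix $T\ge K+2$, a design, $a\in[0,2)$ and $q\ge2$. For each $N$ there are two laws $P_0,P_1$ for (1.1), with i.i.d. units, this design and $T-1$ factors, that have the following properties, where $C_0$ depends only on $(T,a,q)$.*

*(a) $\|\beta_i\|\le1$.*

*(b) $\lambda_i$ is symmetric and independent of the regressors, slopes and idiosyncratic errors, with $P(\lambda_i\ne0)\le10^{-4}$ and $E\|\lambda_i\|^a\le C_0$.*

*(c) $E(u_{it}\mid X_i,\beta_i,\lambda_i)=0$ and $E(|u_{it}|^q\mid X_i,\beta_i,\lambda_i)\le C_0$.*

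*(d) Every estimator $\tilde\theta$ obeys*
$$\max_{k=0,1}P_k\Big(|\tilde\theta-\theta(P_k)|\ge\underline c\,N^{-(q-1)/(2q-a)}\Big)\ge\frac14.$$

The exponent is below $1/2$ because $a<2$. With the exogeneity condition of Lu and Su and an unrestricted number of factors, their moment condition on the loadings therefore cannot be lowered below order two without losing the uniform $\sqrt N$ rate.

## 5 Conclusion

Under Assumptions 3.1–3.3, two residual degrees of freedom per unit make all moment conditions on the errors and loadings unnecessary for $\sqrt N$-estimation of the average slope. With one degree of freedom, the minimax rate moves from $N^{-1/3}$ to $(\log N/N)^{1/2}$ as the moment order rises from zero to one. The moment-free result is out of reach of equivariant estimators, and it fails under mean independence.

We leave three questions open: a limit distribution that supports practical inference, the case of discrete regressors, and an upper bound to match Theorem 4.3.

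## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 3.1

In this proof and in Lemmas A.1–A.3, constants depend only on $(T,K,a,B)$ and the density fixed in Step 2. All $O_p$ statements are uniform over $\mathcal P_a(B)$. Note that $n^{-1/2}\le Cs$.

**Reductions.** Assumption 3.2(i) gives $E\|X\|^2\le C$, and hence $E\|X\beta\|\le C$. By Assumption 3.3(i) and Markov's inequality, there is an integer $\bar\sigma\le C$ with $P(\|Y_1-Y_2\|>\bar\sigma)\le2/1000$.

By Chebyshev's inequality, with probability $1-O(1/n)$ the empirical frequencies in Step 1 at $1,\dots,\bar\sigma$ are all within $1/1000$ of their means. We may therefore condition on the units in $I_1$ and treat $\sigma$ as a constant satisfying
$$1\le\sigma\le\bar\sigma,\qquad P(\|Y_1-Y_2\|>\sigma)\le1/100.\tag{A.1}$$

The number of units used in Step 3 has mean $3n$ and variance $O(n)$, so $I_3$ is exhausted with probability $O(1/n)$. We may thus suppose that $I_3$ is infinite. The draws in Step 3 are then i.i.d. and independent of the units in $I_2\cup I_4$.

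**Decomposition.** Write $\phi_i=\phi(\omega_i)$ and $\Delta_i=e^{\mathrm i\omega_i'Y_i}-\phi_i$. Lemma A.1 below gives $|\phi_i|\ge1/2$. Expanding the square shows that $\hat\theta-\theta=\operatorname{Re}(\Theta_1-\Theta_2-\Theta_3)$, where
$$\Theta_1=\frac1n\sum_i\frac{\hat\gamma_i}{\phi_i}-\theta,\qquad \Theta_2=\frac1n\sum_i\hat\gamma_i\phi_i\Big(\hat\psi_i-\frac1{\phi_i}\Big)^2,\qquad \Theta_3=\frac1n\sum_i\hat\gamma_i\hat\psi_i^2\Delta_i.$$

**The term $\Theta_1$.** Let $E_z$ denote expectation over a fresh draw in Step 3, and put
$$\mathcal L(\gamma)=E_z\big[W|\mu_\gamma(z)-\hat\mu(z)|\big].$$
Take $h$ from Lemma A.3 and set $\gamma_i^\circ=h(\omega_i)\phi_i$. Then $E\|\gamma^\circ\|_n^2\le C$.

For fixed $z$, both $\mu_{\gamma^\circ}(z)$ and $\hat\mu(z)$ are averages of $n$ i.i.d. terms. Their means differ by at most $Cs$, by Lemma A.3. Since $EW^2\le1$, the Cauchy–Schwarz inequality and Lemma A.2 give
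$$E\hat{\mathcal L}(\gamma^\circ)=E\mathcal L(\gamma^\circ)\le\Big(\frac{E|h(\omega)|^2}n\Big)^{1/2}+Cs+\Big(\frac{E|A(X,Y+z)|^2}n\Big)^{1/2}\le Cs.$$
By the definition of $\hat\gamma$, it follows that
$$\hat{\mathcal L}(\hat\gamma)=O_p(s),\qquad\|\hat\gamma\|_n=O_p(1).\tag{A.2}$$

Condition on $\hat\mu$ and the $\omega_i$. Apply Lemma A.4 with
$$\ell_j(v)=W_j\big(|v-\hat\mu(z_j)|-|\hat\mu(z_j)|\big),\qquad \mathbf e_j=(e^{\mathrm i\omega_i'z_j})_{i\in[n]}.$$
For each fixed $M$ this gives
$$\sup_{\|\gamma\|_n\le M}\big|(\hat{\mathcal L}-\mathcal L)(\gamma)-(\hat{\mathcal L}-\mathcal L)(0)\big|=O_p(n^{-1/2}).$$
Using this at $\hat\gamma$ and at $\gamma^\circ$, we obtain
$$\mathcal L(\hat\gamma)=\hat{\mathcal L}(\hat\gamma)-\hat{\mathcal L}(\gamma^\circ)+\mathcal L(\gamma^\circ)+O_p(n^{-1/2})=O_p(s).$$

By Lemma A.1, $n^{-1}\sum_i\gamma_i/\phi_i=E_z[\Lambda\mu_\gamma(z)]$ for every $\gamma$, and $|\Lambda|\le CW$. Therefore
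$$\Big|\frac1n\sum_i\frac{\hat\gamma_i}{\phi_i}-\frac1n\sum_ih(\omega_i)\Big|\le C\{\mathcal L(\hat\gamma)+\mathcal L(\gamma^\circ)\}=O_p(s).$$
Lemma A.3 gives $n^{-1}\sum_ih(\omega_i)=\theta+O_p(s)$. Hence $\Theta_1=O_p(s)$.

**The term $\Theta_2$.** Let $\mathcal G$ be generated by the $\omega_i$, the units in $I_3\cup I_4$ and the auxiliary draws in Step 3. Then $\hat\gamma$ is $\mathcal G$-measurable. By (2.2), $\omega_i'Y_i=\omega_i'\varepsilon_i$. By Assumption 3.1(i), given $\mathcal G$ the $\Delta_i$ are therefore independent, with mean zero and $|\Delta_i|\le2$.

Put
$$\mathcal Q(b)=\frac1n\sum_i|\hat\gamma_i|\,|\phi_b(\omega_i)-\phi_i|^2.$$
Let $b_j^\circ$ be the variable $\Lambda^*$ of Lemma A.1 for the $j$th draw. Then $E\|b^\circ\|_n^2\le C$ and $E|\phi_{b^\circ}(\omega_i)-\phi_i|^2\le C/n$. Since $|\phi_{b^\circ}|\le\|b^\circ\|_n$,
$$\mathcal Q(b^\circ)\le(1+\|b^\circ\|_n)\,\|\hat\gamma\|_n\Big(\frac1n\sum_i|\phi_{b^\circ}(\omega_i)-\phi_i|^2\Big)^{1/2}=O_p(n^{-1/2}).$$

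Comparing the criterion of Step 6 at $\hat b$ and at $b^\circ$ gives
$$\mathcal Q(\hat b)+s\|\hat b\|_n^2\le\mathcal Q(b^\circ)+s\|b^\circ\|_n^2+2\Xi\,\|\hat b-b^\circ\|_n,$$
where
$$\Xi^2=\frac1n\sum_j\Big|\frac1n\sum_i|\hat\gamma_i|\,\bar\Delta_ie^{-\mathrm i\omega_i'z_j}\Big|^2.$$
We have $E(\Xi^2\mid\mathcal G)\le4\|\hat\gamma\|_n^2/n$, so $\Xi=O_p(s)$ by (A.2). Using $2\Xi\|\hat b\|_n\le s\|\hat b\|_n^2/2+2\Xi^2/s$, we conclude that
$$\mathcal Q(\hat b)=O_p(s),\qquad\|\hat b\|_n=O_p(1).\tag{A.3}$$

The function $\operatorname{inv}$ is bounded by 2, is 4-Lipschitz, and equals $1/v$ for $|v|\ge1/2$. Hence $|\Theta_2|\le16\,\mathcal Q(\hat b)=O_p(s)$.

**The term $\Theta_3$.** Condition on $\mathcal G$. Apply Lemma A.4 with $\ell_i(v)=\hat\gamma_i\Delta_i\operatorname{inv}(v)^2$ and $\mathbf e_i=(e^{-\mathrm i\omega_i'z_j})_{j\in[n]}$. These functions have conditional mean zero, vanish at zero and are $32|\hat\gamma_i|$-Lipschitz. Thus
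$$E\Big[\sup_{\|b\|_n\le M}\Big|\frac1n\sum_i\hat\gamma_i\Delta_i\operatorname{inv}(\phi_b(\omega_i))^2\Big|\ \Big|\ \mathcal G\Big]\le\frac{CM\|\hat\gamma\|_n}{\sqrt n}.$$
With (A.2) and (A.3), this gives $\Theta_3=O_p(n^{-1/2})$ and completes the proof. ∎

Lemmas A.1–A.3 assume $P\in\mathcal P_a(B)$, $s=r_N$ and (A.1).

**Lemma A.1.** *We have $EW^2\le1$. There are complex random variables $\Lambda,\Lambda^*$ with $|\Lambda|+|\Lambda^*|\le CW$, which are functions of $J$, $\xi$ and the triples $(X,\beta,\varepsilon)$ used in the draw, such that for all $\|\omega\|\le\tau$,*
$$|\phi(\omega)|\ge\tfrac12,\qquad E[\Lambda e^{\mathrm i\omega'z}]=1/\phi(\omega),\qquad E[\Lambda^*e^{-\mathrm i\omega'z}]=\phi(\omega).$$

**Lemma A.2.** *If $z$ is drawn as in Step 3, independently of $(X,Y)$, then $E|A(X,Y+z)|^2\le Cns^2$.*

**Lemma A.3.** *Let $\omega$ be drawn as in Step 2. There is a function $h$ such that $E|h(\omega)|^2\le C$, $|Eh(\omega)-\theta|\le Cs$ and*
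$$\sup_{z\in\mathbb R^d}\big|EA(X,Y+z)-E[h(\omega)\phi(\omega)e^{\mathrm i\omega'z}]\big|\le Cs.$$

**Lemma A.4.** *Let $(\ell_j,L_j,\mathbf e_j)$, $j\in[n]$, be independent. Suppose that $\ell_j:\mathbb C\to\mathbb C$ is $L_j$-Lipschitz with $\ell_j(0)=0$, and that the entries of $\mathbf e_j\in\mathbb C^n$ have modulus one. Write $\langle b,\mathbf e\rangle=n^{-1}\sum_kb_k\mathbf e_k$. Then, for an absolute constant $C$,*
$$E\sup_{\|b\|_n\le M}\Big|\frac1n\sum_j\big\{\ell_j(\langle b,\mathbf e_j\rangle)-E\ell_j(\langle b,\mathbf e_j\rangle)\big\}\Big|\le\frac{CM}n\Big(\sum_jEL_j^2\Big)^{1/2}.$$

### A.2 Proof of Theorem 4.1

We use Le Cam's two-point bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2). If the two laws of $(X,Y)$ satisfy $N\,\mathrm{KL}(P_1,P_0)\le1/2$, then every estimator errs by at least $|\theta(P_1)-\theta(P_0)|/2$ with probability at least $1/4$ under one of them. Recall also that $\mathrm{KL}\le\chi^2$. In both parts, $\beta=0$ under $P_0$.

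(i) Let $L=N^{1/(2q-1-a)}$. Choose $k_0$ so that, with probability at least $1/2$, all singular values of $X$ lie in $[1/k_0,k_0]$. For a unit vector $f\in\mathbb R^d$, let $\mathcal E$ be the set of such matrices $x$ that also satisfy
$$\|\mathbb M_xf\|\le\frac1{2L},\qquad|w(x)'f|\ge\frac{\|w(x)\|}2.$$
Here $\mathbb M_x$ has rank one. So for fixed $x$ and uniformly distributed $f$, the two inequalities hold with probability at least $\underline c/L$. By Fubini's theorem, we can fix $f$ such that $\pi_L=P(X\in\mathcal E)\ge\underline c/L$.

Let the factor be $\Pi f$ and let the $u_{it}$ be i.i.d. standard normal. Then $\varepsilon=\lambda f+G$ with $G\sim N(0,\mathbb I_d)$. Let $\lambda\sim N(0,4L^2)$ with probability $\eta=10^{-4}L^{-a}$, and let $\lambda=0$ otherwise. Assumption 3.3 holds for $B\ge B_0$, because
$$P(\|\varepsilon_1-\varepsilon_2\|>B)\le2\eta+P(\sqrt2\|G\|>B)$$
and $E|\lambda|^a$ is bounded by a constant depending only on $a$.

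Put $\delta=\delta_0L^{-q}$ for a small constant $\delta_0$, so that $\delta\le\pi_L$. Under $P_1$, given $X\in\mathcal E$, with probability $\delta/\pi_L$ set
$$\beta=\ell\,\operatorname{sgn}(w'f)\,(X'X)^{-1}X'f,\qquad\ell\sim N(L,L^2).$$
In all other cases set $\beta=0$. Then $E\|\beta\|^q\le C\delta L^q\le1$ for small $\delta_0$. Since $\|w\|\ge1/k_0$ on $\mathcal E$,
$$\theta(P_1)\ge\frac{\delta L}{2k_0}=\underline c\,N^{-(q-1)/(2q-1-a)}.$$

It remains to bound the divergence. Fix $X\in\mathcal E$, and put $v=\mathbb P_Xf$ and $\Sigma_0=\mathbb I+4L^2ff'$. When the slope is nonzero, $Y$ is a mixture of normal laws with mean $\pm Lv$ and covariance $\Sigma$ equal to $\mathbb I+L^2vv'$ or $\Sigma_0+L^2vv'$. Since $L\|f-v\|\le1/2$,
$$L^2vv'\preceq2L^2ff'+\tfrac12\mathbb I=\tfrac12\Sigma_0,\qquad\Sigma_0\preceq3\,\mathbb I+8L^2vv'.$$
Thus $\Sigma_0/8\preceq\Sigma\preceq3\Sigma_0/2$ and $L^2v'\Sigma_0^{-1}v\le1/2$. Lemma A.5 below gives
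$$\chi^2(P_1,P_0)\le\pi_L\cdot\frac{C(\delta/\pi_L)^2}\eta\le C\delta_0^2L^{1+a-2q}=\frac{C\delta_0^2}N.$$
Taking $\delta_0$ small proves (i).

(ii) Let $X$ and $\varepsilon$ have independent standard normal entries. Put $L=N^{1/4}$, let $\mathcal E$ be the event that the smallest singular value of $X$ is at least $1/L$, and let $V=E[\|w\|^2\mathbf 1_{\mathcal E}]$.

Both $\|w\|^2$ and the diagonal entries of $(X'X)^{-1}$ are inverse $\chi_2^2$ variables. Hence
$$P(\mathcal E^c)\le P\big(\operatorname{tr}(X'X)^{-1}>L^2\big)\le C/L^2,$$
and
$$V\ge E\min(\|w\|^2,L^2)-L^2P(\mathcal E^c)\ge\underline c\log N-C.$$
Under $P_1$, set $\beta=(NV)^{-1/2}(X'X)^{-1}c\,\mathbf 1_{\mathcal E}$. Then $\|\beta\|\le V^{-1/2}\le1$ for large $N$. Since $X\beta=(NV)^{-1/2}w\mathbf 1_{\mathcal E}$, we have $N\,\mathrm{KL}(P_1,P_0)=1/2$ and $\theta(P_1)=(V/N)^{1/2}$. ∎

**Lemma A.5.** *Let $Q_0$ be a law on $\mathbb R^d$ with $Q_0\ge\eta N(0,\Sigma_0)$, where $\Sigma_0$ is positive definite. Let $Q$ be a finite mixture of laws $N(\mu,\Sigma)$ with $\Sigma_0/8\preceq\Sigma\preceq3\Sigma_0/2$ and $\mu'\Sigma_0^{-1}\mu\le C_1$. Then for $\epsilon\in[0,1]$,*
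$$\chi^2\big((1-\epsilon)Q_0+\epsilon Q,\ Q_0\big)\le C\epsilon^2/\eta,$$
*where $C$ depends only on $d$ and $C_1$.*

### A.3 Proof of Theorem 4.2

By equivariance,
$$\tilde\theta=\tilde\theta\big(\{X_i,\mathbb M_{X_i}\varepsilon_i\}_{i\in[N]}\big)+\frac1N\sum_ic'\beta_i+\frac1N\sum_i\varsigma_iw_i'G_i.$$
Condition on all $X_i$, $\beta_i$, $\varsigma_i$ and $\mathbb M_{X_i}G_i$. The first two terms are then fixed. Since $\mathbb M_{X_i}w_i=0$, the last term is normal, with standard deviation at least $\max_i\varsigma_i\|w_i\|/N$.

Choose $k_0>0$ with $P(\|w\|\ge k_0)\ge1/2$. The standard deviation is at least $k_0N^{1/\kappa-1}$ with probability at least $1-(1-1/(2N))^N>0.39$. A normal variable differs from any given number by at least half its standard deviation with probability above $0.61$. The product of these two probabilities exceeds $1/5$. ∎

### A.4 Proof of Theorem 4.3

Let $L=N^{1/(2q-a)}$, $\eta=10^{-4}L^{-a}$ and $\delta=\delta_0L^{-q}$. Take $\Pi$ as the factor matrix. Let $\lambda\sim N(0,4L^2\mathbb I_d)$ with probability $\eta$, and let $\lambda=0$ otherwise. This gives (b).

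Choose $k_0$ with $P(\|X\|\le k_0)\ge1/2$. Let $G,\tilde G\sim N(0,\mathbb I_d)$ and $Z\sim\mathrm{Bernoulli}(\delta)$ be independent of each other and of $(X,\lambda)$. Under $P_0$, set $\beta=0$ and let the vector of idiosyncratic errors be $u=\Pi G$. Under $P_1$, do the same when $\|X\|>k_0$, and otherwise set
$$\beta=\delta Lc,\qquad u=\Pi\{G+ZL(Xc+\tilde G)-\delta LXc\}.$$
Since $\delta L^q=\delta_0$, properties (a) and (c) hold for small $\delta_0$. Moreover $\theta(P_1)\ge\delta L/2=\underline c\,N^{-(q-1)/(2q-a)}$.

Under $P_1$ and on $\{\|X\|\le k_0\}$, we have $Y=\lambda+G+ZL(Xc+\tilde G)$. Given $X$ and $Z=1$, this is a mixture of normal laws with mean $LXc$ and covariance $(1+L^2)\mathbb I$ or $(1+5L^2)\mathbb I$. Lemma A.5 with $\Sigma_0=(1+4L^2)\mathbb I$ gives
$$\chi^2(P_1,P_0)\le C\delta^2/\eta\le C\delta_0^2/N.$$
For small $\delta_0$, the two-point bound yields (d). ∎

## Appendix B: Proofs of the Technical Lemmas

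### B.1 Proof of Lemma A.1

By (A.1), $EW^2\le\sum_k2^{-k-1}16^k100^{-k}\le1$.

Write $Y_1-Y_2=D+\tilde D$, where $D=\varepsilon_1-\varepsilon_2$ and $\tilde D=X_1\beta_1-X_2\beta_2$. These two vectors are independent and symmetric, so $D+\tilde D$ and $D-\tilde D$ have the same law. Their half sum is $D$ and their half difference is $\tilde D$. Hence (A.1) gives
$$P(\|D\|>\sigma)\le0.02,\qquad q_1:=P(\|\tilde D\|\le\sigma)\ge0.98.$$

Split $|\phi|^2=\varphi_{\rm in}+\varphi_{\rm out}$, where
$$\varphi_{\rm in}(\omega)=E[\cos(\omega'D)\mathbf 1\{\|D\|\le2\sigma\}],\qquad\varphi_{\rm out}(\omega)=E[e^{\mathrm i\omega'D}\mathbf 1\{\|D\|>2\sigma\}].$$
For $\|\omega\|\le2\tau$, we have $\varphi_{\rm in}\ge0.98\cos(0.4)>0.9$ and $|\varphi_{\rm out}|\le0.02$. Thus $|\phi|\ge1/2$ there, and
$$\frac1\phi=\bar\phi\sum_{k\ge0}(-1)^k\varphi_{\rm out}^k\,\varphi_{\rm in}^{-k-1}.\tag{B.1}$$

Let $\chi$ be a smooth function that equals one on $\{\|\omega\|\le\tau\}$ and vanishes outside $\{\|\omega\|\le2\tau\}$. For $k\ge-1$, define $\mathcal K_k$ by
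$$\int\mathcal K_k(\xi)e^{\mathrm i\omega'\xi}d\xi=\chi(\omega)\varphi_{\rm in}(\omega)^{-k-1}.$$
The derivatives of $\varphi_{\rm in}$ of order $j$ are bounded by $(2\sigma)^j$. So the derivatives of the right side up to order $d+2$ are bounded by $C(k+2)^{d+2}\,0.9^{-k}$. Integration by parts in the inversion formula gives
$$|\mathcal K_k(\xi)|\le C(k+2)^{d+2}\,0.9^{-k}\,p_\xi(\xi).\tag{B.2}$$

In one draw of Step 3, write $Y_{(2l-1)}-Y_{(2l)}=D_l+\tilde D_l$ as above. Then
$$z=(\xi+U)-\varepsilon_{(0)}+\sum_{l\le J}D_l,\qquad U=-X_{(0)}\beta_{(0)}+\sum_{l\le J}\tilde D_l.$$
Choose $B_1\le C$ with $q_0:=P(\|X\beta\|\le B_1)\ge1/2$, and put $Z_0=\mathbf 1\{\|X_{(0)}\beta_{(0)}\|\le B_1\}/q_0$. On $\{J=k\}$ define
$$\Lambda=(-1)^k2^{k+1}\,\frac{\mathcal K_k(\xi+U)}{p_\xi(\xi)}\,Z_0\prod_{l=1}^k\frac{\mathbf 1\{\|\tilde D_l\|\le\sigma,\ \|D_l\|>2\sigma\}}{q_1}.$$

If $\Lambda\ne0$, then $W=4^k$ and $\|U\|\le B_1+k\sigma$. Also $p_\xi(\xi+U)\le(1+\|U\|)^{d+2}p_\xi(\xi)$. By (B.2), in that case
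$$|\Lambda|\le C(k+2)^{2d+4}\Big(\frac2{0.9\cdot0.98}\Big)^k\le C4^k=CW.$$

Now let $\|\omega\|\le\tau$. Integrating over $\xi$ first produces $\varphi_{\rm in}(\omega)^{-k-1}$, whatever the value of $U$. The remaining factors are independent by Assumption 3.1(i), so
$$E[\Lambda e^{\mathrm i\omega'z}\mathbf 1\{J=k\}]=(-1)^k\,\bar\phi(\omega)\,\varphi_{\rm out}(\omega)^k\,\varphi_{\rm in}(\omega)^{-k-1}.$$
Summing over $k$ and using (B.1) gives $1/\phi(\omega)$.

Finally, put $\Lambda^*=2\cdot\mathbf 1\{J=0\}\,Z_0\,\mathcal K_{-1}(\xi+U)/p_\xi(\xi)$. Since $W=1$ when $J=0$, we have $|\Lambda^*|\le CW$. The same calculation gives $E[\Lambda^*e^{-\mathrm i\omega'z}]=\chi(-\omega)\phi(\omega)=\phi(\omega)$. ∎

### B.2 Proof of Lemma A.2

Let $\bar P$ and $\bar E$ refer to the density proportional to $(1+\|x\|)^{-dK-3}$. By Assumption 3.2(i), $EF(X)\le C\bar EF(X)$ for every $F\ge0$. The law $\bar P$ is invariant under orthogonal transformations on both sides of $X$. Under it, the column space of $X$ is uniformly distributed and independent of $X'X$, and hence of $\|w\|^2=c'(X'X)^{-1}c$.

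To bound the tail of $\|w\|$ under $\bar P$, we may take $c$ to be the first coordinate vector. Then $1/\|w\|$ is the length of the component of the first column orthogonal to the other columns. This component lies in a space of dimension $m+1$. Integrating over it first, we obtain
$$\bar P(\|w\|>v)\le Cv^{-m-1},\qquad v>0.\tag{B.3}$$
The same bound follows under $P$.

For fixed $y\ne0$, the ratio $\|\mathbb M_Xy\|^2/\|y\|^2$ has the $\mathrm{Beta}(m/2,K/2)$ law under $\bar P$. So $\bar P(\|\mathbb M_Xy\|\le r)\le C(r/\|y\|)^m$. Since $g(r)^2\le C(1+r)^{-m-1}$, integration over $r$ gives
$$\bar E\,g(\|\mathbb M_Xy\|)^2\le C(1+\|y\|)^{-m}.$$
From the definition of $A$,
$$|A(X,X\beta+y)|\le|c'\beta|+\min(2/s,\|w\|\|y\|)\,|g(\|\mathbb M_Xy\|)|.$$
Consequently,
$$E|A(X,X\beta+y)|^2\le C+C(1+\|y\|)^{-m}\,\bar E\min(s^{-2},\|w\|^2\|y\|^2).\tag{B.4}$$

We apply (B.4) with $y=\varepsilon+z$, which is independent of $(X,\beta)$. In the notation of Section B.1,
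$$y=\xi+(\varepsilon-\varepsilon_{(0)})-X_{(0)}\beta_{(0)}+\sum_{l\le J}(D_l+\tilde D_l).$$
Subadditivity, $EJ=1$ and Assumption 3.3(ii) give $E\|y\|^{\min(a,1)}\le C$. There are three cases.

- If $m\ge2$, then $\bar E\|w\|^2<\infty$ by (B.3). So (B.4) is at most $C$, and $ns^2\asymp1$.
- If $m=1$ and $a<1$, the minimum in (B.4) is at most $s^{a-1}(\|w\|\|y\|)^{1+a}$, and $\bar E\|w\|^{1+a}<\infty$. So (B.4) is at most $C+Cs^{a-1}\|y\|^a$, and $ns^2\asymp s^{a-1}$.
- If $m=1$ and $a\ge1$, then (B.3) gives $\bar E\min(s^{-2},\|w\|^2)\le C\log(e/s)$. So (B.4) is at most $C(1+\|y\|)\log(e/s)$, and $ns^2\asymp\log N\asymp\log(e/s)$.

Taking expectations over $y$ proves the lemma. ∎

### B.3 Proof of Lemma A.3

Let $\nu$ and $\nu_s$ be the laws of $\omega$ and $\omega+sw$. We first state and prove a supplementary lemma.

**Lemma B.1.** *Under the conditions of Lemma A.3, $\mathsf H(\nu,\nu_s)\le Cs$.*

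*Proof.* Let $\Gamma(dx,d\zeta)=dx\,\mathcal U_x(d\zeta)$, where $\mathcal U_x$ is the uniform law on the unit vectors orthogonal to the columns of $x$. Then $(X,\zeta)$ has density $p(x)$ with respect to $\Gamma$.

Write $x=QS$ with $S=(x'x)^{1/2}$. The measure $\Gamma$ is invariant under $(x,\zeta)\mapsto(Ox,O\zeta)$ for every fixed orthogonal $O$. It is therefore the product of a measure for $S$ and the uniform law for the orthonormal $(K+1)$-frame $(Q,\zeta)$.

Fix $\rho\in(\tau/2,\tau)$. Put $\hat w=w/\|w\|$ and $\vartheta=\arctan(s\|w\|/\rho)$. For $v\in[0,1]$ define
$$\Phi_v(x,\zeta)=(O_vx,O_v\zeta),\qquad O_v=\exp\{v\vartheta(\hat w\zeta'-\zeta\hat w')\}.$$
Since $w=QS^{-1}c$, this map fixes $S$ and multiplies $(Q,\zeta)$ on the right by an orthogonal matrix that depends only on $S$. The uniform law on frames is invariant under right multiplication, so $\Phi_v$ is a bijection that preserves $\Gamma$. Because $\zeta'x=0$ and $w'x=c'$,
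$$\Big\|\frac{\partial}{\partial v}O_vx\Big\|=\frac\vartheta{\|w\|}\le\frac{2s}\tau.$$

For a smooth compactly supported function $F$ of $x$, Minkowski's inequality and the invariance of $\Gamma$ now give
$$\|F\circ\Phi_1-F\|_{L^2(\Gamma)}\le\frac{2s}\tau\int_0^1\|(\nabla F)\circ\Phi_v\|_{L^2(\Gamma)}\,dv=\frac{2s}\tau\|\nabla F\|_{L^2}.$$
By approximation in the Sobolev norm, this holds for $F=\sqrt p$. Put $(\tilde X,\tilde\zeta)=\Phi_1(X,\zeta)$, which has $\Gamma$-density $p\circ\Phi_1^{-1}$ given $\rho$. By Assumption 3.2(ii), the laws of $(\rho,\tilde X,\tilde\zeta)$ and $(\rho,X,\zeta)$ are within Hellinger distance $Cs$.

We have $\tilde\zeta=\zeta\cos\vartheta+\hat w\sin\vartheta$ and $\|w(\tilde X)\|=\|w(X)\|$. Hence
$$\omega+sw=\big(\rho^2+s^2\|w(\tilde X)\|^2\big)^{1/2}\,\tilde\zeta.$$
The Hellinger distance does not increase under measurable maps. So $\nu_s$ is within $Cs$ of the law $\nu'$ of $(\rho^2+s^2\|w\|^2)^{1/2}\zeta$.

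Given $(X,\zeta)$, passing from $\nu$ to $\nu'$ translates $\rho^2$ by $s^2\|w\|^2$. The density of $\rho^2$ has a smooth compactly supported square root. Therefore
$$\mathsf H^2(\nu,\nu')\le C\,E\min(1,s^4\|w\|^4)\le Cs^2.$$
The last step uses $P(\|w\|>v)\le Cv^{-2}$, which follows from (B.3). ∎

We now prove Lemma A.3. Let $k_s(v)=E[e^{\mathrm isc'\beta}\mid\omega+sw=v]$, and define the complex measure
$$\mathfrak m=\frac{k_s\nu_s-\nu}{\mathrm is}.$$
By (2.2),
$$A(X,y)=\frac1{\mathrm is}E\big[e^{\mathrm i(\omega+sw)'y}-e^{\mathrm i\omega'y}\ \big|\ X\big].$$
We have $\omega'X\beta=0$ and $(\omega+sw)'X\beta=sc'\beta$, and $\varepsilon$ is independent of $(X,\beta,\omega)$. Hence
$$EA(X,Y+z)=\int\phi(v)e^{\mathrm iv'z}\,\mathfrak m(dv),\qquad|\mathfrak m(\mathbb R^d)-\theta|=\Big|\frac{Ee^{\mathrm isc'\beta}-1}{\mathrm is}-\theta\Big|\le\frac{Bs}2.$$
It therefore suffices to find $h$ such that $\int|h|^2d\nu\le C$ and $\mathfrak m-h\nu$ has total variation at most $Cs$.

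Let $p_0$ and $p_s$ be the densities of $\nu$ and $\nu_s$ with respect to $\nu+\nu_s$. Put
$$\mathcal S=\{p_s\le4p_0\},\qquad h=\frac{k_sp_s/p_0-1}{\mathrm is}\,\mathbf 1_{\mathcal S}.$$
Then $\mathfrak m=h\nu$ on $\mathcal S$. On $\mathcal S^c$ we have $\sqrt{p_s}-\sqrt{p_0}\ge\sqrt{p_s}/2$, so
$$\nu(\mathcal S^c)\le\nu_s(\mathcal S^c)\le4\mathsf H^2(\nu,\nu_s)\le Cs^2.$$
As $|k_s|\le1$, the total variation bound follows.

Finally, $\int|k_s-1|^2d\nu_s\le Bs^2$ by Jensen's inequality. On $\mathcal S$ we have $p_s^2/p_0\le4p_s$ and $(p_s-p_0)^2/p_0\le9(\sqrt{p_s}-\sqrt{p_0})^2$. Thus
$$\int|h|^2d\nu\le\frac2{s^2}\big\{4Bs^2+9\mathsf H^2(\nu,\nu_s)\big\}\le C.\qquad∎$$

### B.4 Proof of Lemma A.4

We use the vector contraction inequality of Maurer (2016). Suppose that real functions $F_j$ and $\mathbb R^2$-valued functions $G_j$ on a countable set satisfy $F_j(b)-F_j(b')\le\|G_j(b)-G_j(b')\|$ for all $b,b'$. Then, for independent Rademacher signs,
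$$E\sup_b\sum_j\epsilon_jF_j(b)\le\sqrt2\,E\sup_b\sum_j\sum_{k=1}^2\epsilon_{jk}G_{jk}(b).$$

By continuity, we may restrict $b$ to a countable dense subset of the ball that contains zero. The process in the lemma vanishes at $b=0$. The supremum of its modulus is therefore at most the sum of the four suprema of plus and minus its real and imaginary parts.

Symmetrize each of these, and apply the inequality conditionally with $G_j(b)=L_j\langle b,\mathbf e_j\rangle\in\mathbb C\cong\mathbb R^2$. Since $\|\mathbf e_j\|_n=1$, each expected supremum is at most
$$\frac{2\sqrt2\,M}n\,E\Big\|\sum_j(\epsilon_{j1}-\mathrm i\epsilon_{j2})L_j\mathbf e_j\Big\|_n\le\frac{4M}n\Big(\sum_jEL_j^2\Big)^{1/2}.\qquad∎$$

### B.5 Proof of Lemma A.5

The divergence equals $\epsilon^2\chi^2(Q,Q_0)$, which is at most
$$\frac{\epsilon^2}\eta\int\Big(\frac{dQ}{dN(0,\Sigma_0)}\Big)^2dN(0,\Sigma_0).$$
By convexity, it suffices to take $Q=N(\mu,\Sigma)$. After a linear change of variables, $\Sigma_0=\mathbb I$, $\Sigma$ is diagonal with entries $v_k\in[1/8,3/2]$, and $\|\mu\|^2\le C_1$. The integral then equals
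$$\prod_{k=1}^d\{v_k(2-v_k)\}^{-1/2}\exp\Big(\frac{\mu_k^2}{2-v_k}\Big)\le C.\qquad∎$$
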